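# A One-Identity Proof of Differential Operation-Time Privacy for Winner Selection in PriDSS

Claude

*Autonomous unpublished manuscript*

***Abstract*—PriDSS is a spectrum auction, due to Dong, Gong, Ma and Guo, whose choice of winners is meant to conceal whether a primary user is active. Their main theorem states that, with privacy parameter $\varepsilon$, the winners of one auction are $(e-1)\varepsilon$-differentially private. We prove this from a single identity for the reciprocal of the probability of a winner list. The proof has no case distinction and uses neither a privacy theorem for the exponential mechanism nor a composition theorem. It holds for every $\varepsilon>0$ and gives the stronger bound $\varepsilon$, which can also be derived from known general results. The same identity shows that $\varepsilon$ is optimal when the number of bidders and the ratio between their bids are unrestricted.**

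***Index Terms*—Differential privacy, dynamic spectrum sharing, exponential mechanism, operation-time privacy.**

## I. Introduction

In dynamic spectrum sharing, an administrator lets secondary users (SUs) use a channel that belongs to primary users (PUs), subject to limits on interference. The assignment can reveal when a PU is operating. For PUs such as military radars, this information is sensitive [2].

Dong, Gong, Ma and Guo [1] addressed the problem with PriDSS, which draws the winning SUs one at a time with exponential weights. Their main result [1, Theorem 3] says that switching one PU on or off changes the probability of any list of winners by a factor of at most $e^{(e-1)\varepsilon}$.

This paper gives a simpler proof of that result for the same algorithm. The probability of a winner list is a product of quotients, whose numerators and denominators both depend on the private data. Its reciprocal is a product of sums of positive terms, so it can be bounded term by term. This yields two statements.

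- *Differential operation-time privacy:* For every $\varepsilon>0$, the ordered winner list of one auction is $\varepsilon$-differentially private. Since $e-1>1$, this contains [1, Theorem 3].
- *Tightness:* No bound $c\varepsilon$ with $c<1$ holds for all numbers of bidders and all positive bids.

The welfare and truthfulness statements of [1] are separate results, and we neither use nor reprove them.

Section II discusses earlier proofs. Section III fixes the model, and Section IV states the algorithm. Section V contains the proofs, and Section VI concludes.

## II. Related Works

We first review direct analyses of repeated exponential selection, and then the general tools that apply to it.

The exponential mechanism is due to McSherry and Talwar [3]. Gupta *et al.* [4] used it repeatedly inside greedy algorithms, and Jin and Zhang [5] applied it to spectrum sensing. The proof in [1] follows a pattern that goes back to [4]. It splits the likelihood ratio into two products and treats the two directions of the status change separately. In one direction, it rewrites ratios of normalizing sums as expectations and applies $e^\eta\le 1+(e-1)\eta$. This step introduces the factor $e-1$. It also requires $0\le\eta\le1$, so in general it is justified only when $\varepsilon$ is at most the parameter $\gamma$ of Section IV. Ghazi *et al.* [6, Theorem 4.3] give a short direct proof for repeated selection under different hypotheses. It bounds the likelihood ratio in one direction only.

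The simplest route we know from the existing literature uses two general theorems. The first says that the exponential mechanism saves a factor of two when all scores move in the same direction [7, Lemma 4.1]. This makes each round of PriDSS $(\varepsilon/\gamma)$-differentially private. The second is basic adaptive composition [8], applied after padding each run to $\gamma$ rounds. Together they give the bound $\varepsilon$. We have not seen this recorded for PriDSS, but it is a routine consequence, and we do not claim the constant as a new discovery.

The closest work in spirit is the bounded-range analysis of Durfee and Rogers [7] and of J. Dong, Durfee and Rogers [9, Section 2.1]. We owe to it the observation that only changes in score *differences* matter. That analysis cancels the normalizing sums by comparing two outcomes on two inputs, and then converts the resulting range bound into differential privacy [7, Corollary 4.2].

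Compared with [1], our proof removes the two cases, the expectations and the linearization. Compared with the general route, it removes the one-round privacy theorem, the padding and the composition theorem. It contains no separate estimate of a normalizing sum and no conversion from bounded range. The second saving is the smaller one, since those general results have short proofs of their own.

## III. System and Adversary Model

### A. System Model

We use the model of [1], with one channel, $M$ PUs, $N$ SUs and a trusted administrator. Table I gives the notation for one timeslot.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $v_n>0$ | bid of SU $n$ |
| $I_{n,m}\ge0$ | interference at PU $m$ caused by serving SU $n$ |
| $I^{\rm th}_m\ge0$ | interference threshold of PU $m$ |
| $\beta_{n,m}=I_{n,m}/v_n$ | interference per unit of bid |
| $s\in\{0,1\}^M$ | status vector ($\overrightarrow{SP}$ in [1]), where $s_m=1$ means that PU $m$ is active |

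Call a set $A$ of SUs *feasible* if

$$\sum_{n\in A}I_{n,m}\le I^{\rm th}_m\qquad(1\le m\le M).\tag{1}$$

PriDSS enforces (1) for every PU, whether active or not. See lines 3–7 of Algorithm 1 and lines 15–20 of Algorithm 2 in [1].

### B. Adversary Model

The private input is $s$. All other parameters are fixed and may be known to the adversary, who observes the winners in their order of selection. This is the output analyzed in the proof of [1, Theorem 3]. As in that proof, payments are not part of the output.

## IV. Secondary Users Selection With Differential Operation-Time Privacy

### A. Background

*Definition 1 (Differential privacy [10], as applied in [1]):* A randomized selection rule $\mathcal M$ has *$\varepsilon$-differential operation-time privacy* if

$$\Pr[\mathcal M(s)\in S]\le e^{\varepsilon}\Pr[\mathcal M(s')\in S]$$

for every set $S$ of outputs and all status vectors $s,s'$ that differ in one coordinate.

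### B. Differentially Private Secondary Users Selection

Let $\Omega$ be the set of SUs $n$ for which $\{n\}$ is feasible. PriDSS computes

$$\beta_{\max}=\max_{n\in\Omega,\;1\le m\le M}\beta_{n,m},\qquad
\gamma=\max\Big\{|A|:\ A\subseteq\Omega,\ \sum_{n\in A}\sum_{m}I_{n,m}\le\sum_m I^{\rm th}_m\Big\}.\tag{2}$$

In [1], $\gamma$ is found by sorting the SUs by total interference. If $\Omega$ is empty or $\beta_{\max}=0$, then $s$ plays no part in the selection, so we exclude these cases. Then $\gamma\ge1$. The scaled privacy parameter and the ranking metric are

$$\varepsilon'=\frac{\varepsilon}{\gamma\,\beta_{\max}},\qquad r_s(n)=\sum_{m=1}^M\beta_{n,m}\,s_m.$$

The additional factor $\triangle$ in the definition of $\varepsilon'$ in [1] equals $1$.

> **Algorithm 1: Winner selection in PriDSS [1].** For $i=1,2,\dots$:
>
> 1. Let $\Omega_i$ consist of the SUs $n\notin\{w_1,\dots,w_{i-1}\}$ for which $\{w_1,\dots,w_{i-1},n\}$ is feasible. Thus $\Omega_i\subseteq\Omega$.
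> 2. If $\Omega_i$ is empty, output $(w_1,\dots,w_{i-1})$ and stop.
> 3. Otherwise draw $w_i$ from $\Omega_i$, choosing $n$ with probability proportional to $\exp(-\varepsilon' r_s(n))$.

We read the pseudocode of [1] as its own privacy proof does. The selection step, which is printed once, is iterated. The words "less than" in the definition of $\gamma$ mean "at most", as they do in the description of constraint (3) of [1]. The remark after Theorem 2 shows that this reading of $\gamma$ is necessary.

## V. Performance Analysis

Write $P_s(w)$ for the probability that Algorithm 1 outputs the list $w$ on input $s$.

### A. Differential Operation-Time Privacy

**Theorem 1:** For every $\varepsilon>0$, the winner list of Algorithm 1 has $\varepsilon$-differential operation-time privacy. In particular, it has $(e-1)\varepsilon$-differential operation-time privacy.

*Proof:* Let $s$ and $s'$ differ only in coordinate $l$. Steps 1 and 2 do not involve the status vector. So both inputs have the same possible outputs $w=(w_1,\dots,w_k)$, and $w$ determines $\Omega_1,\dots,\Omega_k$. The winners form a feasible set, so summing (1) over $m$ gives $k\le\gamma$ by (2).

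By Step 3,

$$\frac1{P_s(w)}=\prod_{i=1}^{k}\ \sum_{n\in\Omega_i}\exp\Big(\varepsilon'\big[r_s(w_i)-r_s(n)\big]\Big).\tag{3}$$

Replacing $s$ by $s'$ adds $\pm\varepsilon'(\beta_{w_i,l}-\beta_{n,l})$ to each exponent. This is at most $\varepsilon'\beta_{\max}=\varepsilon/\gamma$, because both $\beta$'s lie in $[0,\beta_{\max}]$. Hence

$$\frac1{P_{s'}(w)}\le\frac{e^{k\varepsilon/\gamma}}{P_s(w)}\le\frac{e^{\varepsilon}}{P_s(w)}.$$

Thus $P_s(w)\le e^\varepsilon P_{s'}(w)$, and summing over $w\in S$ completes the proof. ∎

Every event about the unordered winner set is an event about the list, so the theorem covers the winner set too.

### B. Tightness

**Theorem 2:** Let $\varepsilon>0$ and $0\le c<1$, and let $k\ge1$ be an integer. There is an instance with one PU, bids in $(0,1]$ and $\gamma=k$ in which even the unordered winner set fails to have $c\varepsilon$-differential operation-time privacy.

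*Proof:* Fix $0<\delta<1-c$. Take $I^{\rm th}_1=k$ and $I_{n,1}=1$ for all $n$. Let $k$ SUs bid $1$, and let $L\ge1$ further SUs bid $\delta$. Then $\gamma=k$, $\beta_{\max}=1/\delta$ and $\varepsilon'=\delta\varepsilon/k$.

Let $w$ be any ordering of the $k$ high bidders. Index the rounds by the number $t$ of high bidders still available. Applying (3) with $s=1$ and $s=0$ gives

$$\frac{P_1(w)}{P_0(w)}=\prod_{t=1}^k\frac{t+L}{t+L\,e^{-(1-\delta)\varepsilon/k}}\ \longrightarrow\ e^{(1-\delta)\varepsilon}\qquad(L\to\infty).\tag{4}$$

The ratio is the same for all $k!$ orderings. It is therefore also the ratio for the event that the high bidders form the winner set. For large $L$ it exceeds $e^{c\varepsilon}$. ∎

*Remark:* Suppose the inequality in (2) were strict. The instance above with $k=2$ would then have $\gamma=1$, which doubles $\varepsilon'$ and changes the limit in (4) to $e^{2(1-\delta)\varepsilon}$. For $\delta=0.1$ this exceeds $e^{(e-1)\varepsilon}$, so [1, Theorem 3] would be false under that reading.

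## VI. Conclusion

The privacy theorem for PriDSS follows from identity (3): the product has at most $\gamma$ factors, and one PU moves each exponent by at most $\varepsilon/\gamma$. The resulting bound $\varepsilon$ for the winners of one auction is the best that holds over all instances.
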